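# Clustering by Sum of Norms: Cluster Recovery by Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract**

Panahi, Dubhashi, Johansson and Bhattacharyya (2017) proved that sum-of-norms (SON) clustering recovers every partition whose clusters are tight and well separated. Their proof and its later simplifications solve an auxiliary problem and lift its multipliers to a dual certificate. We give a shorter proof that only compares values of the objective. Averaging the centroids of a tight cluster does not increase the objective, so these centroids coincide. Translating them then shows that they lie near the mean of the cluster. We obtain the full theorem with a better constant, apart from one endpoint at which the printed statement is false. We also give a short proof of the same paper's convergence theorem.

## 1. Introduction

Clustering objectives such as K-means are non-convex, and the output of a local method depends on where it starts. SON clustering (Pelckmans et al., 2005; Lindsten et al., 2011; Hocking et al., 2011) is a convex alternative. Given data $x_1,\dots,x_n\in\mathbb R^m$ and $\lambda\ge0$, it minimizes

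$$\Phi(u_1,\dots,u_n)=\frac12\sum_{i=1}^n\|x_i-u_i\|^2+\lambda\sum_{i<j}\|u_i-u_j\|,\tag{1}$$

where the norm is Euclidean. We call the first term the *fit* and the second the *penalty*. Since $\Phi$ is continuous, coercive and strictly convex, it has a unique minimizer $(\bar u_1,\dots,\bar u_n)$. Two points are clustered together when their centroids $\bar u_i$ and $\bar u_j$ are equal.

The main theorem of Panahi et al. (2017), their Theorem 1, gives a range of $\lambda$ for which this rule returns a prescribed partition. The contributions of this note are:

- We prove that theorem from the uniqueness of the minimizer and the triangle and Cauchy–Schwarz inequalities (Section 3).
- We observe that the identity used in the proof also yields the optimal separation constant (Remark 2).
- We derive their second theorem, on the stochastic splitting algorithm, from one recursion and with a better exponent (Section 4). This part uses standard techniques and is not needed for cluster recovery.

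## 2. Related Work

Zhu et al. (2014) proved recovery for two clusters contained in cubes. Panahi et al. (2017) treated arbitrary partitions. They fuse each cluster with a dual certificate, and keep clusters apart by differentiating the solution path and estimating an inverse Hessian.

Sun et al. (2021) retain the certificate, replace the path argument by a triangle inequality, remove a factor $\sqrt K$, and allow weights. Their argument, specialized to unit weights, is the simplest earlier proof that we know. Chiquet et al. (2017) gave a certificate criterion for one cluster at a time, which Jiang et al. (2020) reproved and applied to Gaussian mixtures. Thus the two intermediate claims in our proof are known in substance, and our contribution is the way they are proved.

Averaging is a standard device in convex analysis, and direct comparisons have been used for other questions about SON. Chi & Steinerberger (2019) perturb centroids to study tree recovery. Nguyen & Mamitsuka (2021) use swaps and directional derivatives to describe the shapes of clusters. Dunlap & Mourrat (2024) extend the cluster criterion to measures, and Koo & Molstad (2026) prove recovery for an angular variant. We have not compared our argument with the proofs of these two extensions.

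## 3. Cluster Recovery

We use the terminology of Panahi et al. Throughout, $X=\{x_1,\dots,x_n\}$ is a set of $n$ points with a partition $\mathcal V=\{V_1,\dots,V_K\}$, and $i\in V$ abbreviates $x_i\in V$.

**Definition 1.** A map on $X$ *perfectly recovers* a partition if its nonempty level sets are exactly the parts of that partition.

**Definition 2.** A nonempty set $V\subseteq X$ has diameter $D(V)=\max_{i,j\in V}\|x_i-x_j\|$ and mean $c(V)=\frac1{|V|}\sum_{i\in V}x_i$. The *separation* of $\mathcal V$ is
$$d=\min_{\alpha\ne\beta}\|c(V_\alpha)-c(V_\beta)\|,$$
with $d=\infty$ if $K=1$.

**Definition 3.** A *coarsening* of $\mathcal V$ is a partition of $X$ whose parts are unions of parts of $\mathcal V$. It is *non-trivial* if it has at least two parts.

**Theorem 1.** *Let $\phi(x_i)=\bar u_i$, and suppose that $\lambda\ge\max_{V\in\mathcal V}D(V)/|V|$.*

1. *If $\lambda\le\dfrac d{2n}$, and in particular if $\lambda\le\dfrac d{2n\sqrt K}$, then $\phi$ perfectly recovers $\mathcal V$.*

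2. *If $K\ge2$ and $\displaystyle\lambda<\max_{V\in\mathcal V}\frac{\|c(X)-c(V)\|}{n-|V|}$, then $\phi$ perfectly recovers a non-trivial coarsening of $\mathcal V$.*

*Proof.* Let $V\subseteq X$ be any set of $s\ge1$ points with $D(V)\le\lambda s$, and put $v=\frac1s\sum_{i\in V}\bar u_i$. We claim that

- **(a)** $\bar u_i=v$ for all $i\in V$;
- **(b)** $\|v-c(V)\|\le\lambda(n-s)$.

*For (a), average.* Replace $\bar u_i$ by $v$ for every $i\in V$. The penalty between $V$ and a point $j\notin V$ does not increase, since $s\|v-\bar u_j\|\le\sum_{i\in V}\|\bar u_i-\bar u_j\|$. With all indices ranging over $V$, and using $\sum_i(\bar u_i-v)=0$, the fit changes by

$$\frac12\sum_i\big(\|x_i-v\|^2-\|x_i-\bar u_i\|^2\big)=\sum_i\langle x_i,\bar u_i-v\rangle-\frac12\sum_i\|\bar u_i-v\|^2 .$$

Moreover,

$$\sum_i\langle x_i,\bar u_i-v\rangle=\frac1s\sum_{i,j}\langle x_i,\bar u_i-\bar u_j\rangle=\frac1s\sum_{i<j}\langle x_i-x_j,\bar u_i-\bar u_j\rangle.\tag{2}$$

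Since $\|x_i-x_j\|\le\lambda s$, the fit increases by at most $\lambda\sum_{i<j}\|\bar u_i-\bar u_j\|$. This is exactly the penalty inside $V$, which the replacement removes. So $\Phi$ does not increase, and uniqueness of the minimizer gives (a).

*For (b), translate.* Suppose that $r=\|v-c(V)\|>0$, and move the common centroid of $V$ a distance $t\in(0,r]$ towards $c(V)$. As a function of $y$, the sum $\sum_{i\in V}\|x_i-y\|^2$ equals $s\|y-c(V)\|^2$ plus a constant, so the fit decreases by $st(r-t/2)$. The penalty increases by at most $\lambda s(n-s)t$. Minimality gives $r-t/2\le\lambda(n-s)$, and letting $t\to0$ gives (b).

By (a), $\phi$ takes a single value $v_\alpha$ on each $V_\alpha$, so it perfectly recovers a coarsening of $\mathcal V$.

*Part 1.* If $\lambda=0$, all clusters are singletons and $\bar u_i=x_i$. If $\lambda>0$ and $v_\alpha=v_\beta$ for some $\alpha\ne\beta$, then (b) gives the contradiction
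$$d\le\|c(V_\alpha)-v_\alpha\|+\|v_\beta-c(V_\beta)\|<2n\lambda.$$

*Part 2.* If the coarsening is trivial, all $\bar u_i$ are equal. Their common value is $c(X)$, which minimizes the fit among constants. Then (b) gives $\|c(X)-c(V)\|\le\lambda(n-|V|)$ for every $V\in\mathcal V$, contrary to the hypothesis. ∎

**Remark 1 (the printed statement).** Panahi et al. print part 2 with $\le$ in place of $<$. That endpoint is false. For $X=\{-1,1\}$ split into singletons, it allows $\lambda=1$, but then (a) with $V=X$ gives a single cluster. Their argument establishes the strict version, which is also the form proved by Sun et al. (2021).

Likewise, $d$ must be a minimum over pairs of clusters, as it is in their proof, and not only over distinct means. For the partition $\{-1,1\},\{0\},\{100\}$ and $\lambda=1$, claim (a) with $V=\{-1,0,1\}$ merges the first two clusters.

**Remark 2 (the optimal constant).** In part 1 it suffices that $\lambda<d/n$, and this cannot be weakened to $\lambda\le d/n$ for any $K\ge2$.

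*Proof.* We take a directional derivative on a level set, as Nguyen & Mamitsuka (2021) do. Suppose that a level set $S$ of $\phi$ contains at least two clusters. For $i\in V_\alpha\subseteq S$ put $h_i=c(V_\alpha)-c(S)$, and replace $\bar u_i$ by $\bar u_i+th_i$.

The penalty between $S$ and its complement is differentiable at $t=0$, and its derivative vanishes because $\sum_{i\in S}h_i=0$. With indices ranging over $S$, the derivative of the fit is
$$-\sum_i\langle x_i,h_i\rangle=-\sum_i\|h_i\|^2=-\frac1{|S|}\sum_{i<j}\|h_i-h_j\|^2,$$
where the last step is identity (2) with $h$ in both arguments. The right derivative of $\Phi$ is therefore
$$\sum_{i<j}\|h_i-h_j\|\left(\lambda-\frac{\|h_i-h_j\|}{|S|}\right).$$
Pairs in the same cluster contribute zero, and all other pairs have $\|h_i-h_j\|\ge d>\lambda n$. So the derivative is negative, contradicting minimality.

For sharpness, split the vertices of a regular simplex into singletons. Then $d=D(X)$, and at $\lambda=d/n$ claim (a) merges all of $X$. ∎

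### 3.1. Comparison with Certificate Proofs

The proofs of Panahi et al. (2017) and Sun et al. (2021), and the proof of the cluster criterion in Jiang et al. (2020), share four steps:

1. Introduce a weighted SON problem in which clusters are contracted to their means.
2. Extract multipliers from its solution by subdifferential calculus.
3. Extend them to the original problem, supplying multipliers inside the clusters.
4. Verify that the extended multipliers are subgradients and satisfy the optimality equations.

The averaging step replaces all four. Identity (2) is the primal counterpart of the multiplier $(x_i-x_j)/(\lambda s)$ of Panahi et al., but we never need multipliers between different clusters. Producing those is the purpose of the contracted problem, and here one triangle inequality handles the corresponding terms.

Sun et al. read the bound (b) off the multipliers of the contracted problem, while we obtain it by a translation. The proof of Theorem 1 thus uses no auxiliary problem, subgradient or solution path.

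## 4. Stochastic Splitting Algorithm

For $n\ge2$, write $\Phi=\sum_{i<j}\phi_{ij}$, where
$$\phi_{ij}=\frac{\|x_i-u_i\|^2+\|x_j-u_j\|^2}{2(n-1)}+\lambda\|u_i-u_j\|.$$
Panahi et al. print the denominator $2n$, but $2(n-1)$ is needed for the terms to sum to $\Phi$. Let $U$ denote the matrix with columns $u_i$, and let $\bar U$ be the minimizer. Their algorithm is the following instance of the incremental proximal method of Bertsekas (2011).

**Algorithm 1.** Fix $U_1$ and step sizes $\mu_k>0$. At step $k$, draw a pair $i<j$ uniformly and independently of the past, and set
$$U_{k+1}=\arg\min_U\Big\{\phi_{ij}(U)+\frac1{2\mu_k}\|U-U_k\|_F^2\Big\}.$$

### 4.1. Convergence Analysis

We use a one-step estimate of the kind familiar for stochastic proximal methods (Bianchi, 2016; Asi & Duchi, 2019; Richtárik et al., 2024). It is followed by the argument of Robbins & Siegmund (1971), weighted as in Liu & Yuan (2022). From probability we need the classical facts that a nonnegative supermartingale $(Y_k)$ converges almost surely to a finite limit and satisfies $\Pr(\sup_kY_k>t)\le\mathbb EY_1/t$.

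**Theorem 2.** *Let $e_k=\|U_k-\bar U\|_F^2$.*

1. *If $\sum\mu_k=\infty$ and $\sum\mu_k^2<\infty$, then $e_k\to0$ almost surely. Equivalently, $\Pr(\sup_{l\ge k}e_l>\epsilon)\to0$ for every $\epsilon>0$.*

2. *Let $\mu_k=\mu_1k^{-\alpha}$ with $\frac12<\alpha<1$, and let $0<\beta<2\alpha-1$. Then $e_k=O(k^{-\beta})$ almost surely. Moreover, take one instance for each $n$, with uniformly bounded data and initial vectors, and with $\mu_1=bn^2$ for a fixed $b>0$. Then almost surely there is a finite $M$ such that $e_k\le Mn^4k^{-\beta}$ for all $k$ and $n$.*

The rate of Panahi et al. is the case $\alpha>\frac23$, $\beta=3\alpha-2-\epsilon$. The scaling $\mu_1=bn^2$ is the one used in their proof.

*Proof.* By the subdifferential sum rule, there are $G_{ij}\in\partial\phi_{ij}(\bar U)$ with $\sum_{i<j}G_{ij}=0$. Only columns $i$ and $j$ of $G_{ij}$ can be nonzero, and they have the form
$$\frac{\bar u_i-x_i}{n-1}+z_{ij},\qquad\frac{\bar u_j-x_j}{n-1}-z_{ij},\qquad\|z_{ij}\|\le\lambda.$$

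Put $D=D(X)$. If $\lambda\le D/n$, claim (b) for singletons gives $\|\bar u_i-x_i\|\le\lambda(n-1)$. If $\lambda>D/n$, claims (a) and (b) for $V=X$ give $\bar u_i=c(X)$, and we may choose $z_{ij}=(x_i-x_j)/n$. In both cases,
$$\|\bar u_i-x_i\|\le\frac{(n-1)D}n,\qquad\|G_{ij}\|_F^2\le\sigma^2:=\frac{8D^2}{n^2}.\tag{3}$$

Suppose that step $k$ selects $(i,j)$, so that the other columns do not change. Let $A$, $A'$ and $G$ consist of columns $i,j$ of $U_k-\bar U$, $U_{k+1}-\bar U$ and $G_{ij}$ respectively. As a function of these two columns, $\phi_{ij}$ is $\frac1n$-strongly convex and has the subgradient $(A-A')/\mu_k$ at the new iterate. Hence
$$\langle A-A'-\mu_kG,A'\rangle\ge\frac{\mu_k}n\|A'\|_F^2.$$
By Cauchy–Schwarz, $\|A'\|_F\le q\|A-\mu_kG\|_F$ with $q=n/(n+\mu_k)$. Since $q^2\le q\le1$,
$$e_{k+1}\le e_k-(1-q)\|A\|_F^2-2q\mu_k\langle G_{ij},U_k-\bar U\rangle+\sigma^2\mu_k^2.$$
Averaged over pairs, $\|A\|_F^2$ becomes $2e_k/n$ and the inner product vanishes. Writing $\mathbb E_k$ for expectation given the first $k-1$ draws, we obtain
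$$\mathbb E_k e_{k+1}\le(1-a_k)e_k+\sigma^2\mu_k^2,\qquad a_k=\frac{2\mu_k}{n(n+\mu_k)}\in(0,1).\tag{4}$$

*Part 1.* By (4), the sequence $e_k+\sum_{l<k}a_le_l+\sigma^2\sum_{l\ge k}\mu_l^2$ is a nonnegative supermartingale. So, almost surely, $\sum a_le_l<\infty$ and $e_k$ converges. The hypotheses give $\sum a_l=\infty$, which forces the limit to be zero.

*Part 2.* Put $B=n^2/\mu_1$, $k_0=n+B^{1/(1-\alpha)}$ and $w_k=(k+k_0)^\beta$. Since $Bk^\alpha\le\max\{k,B^{1/(1-\alpha)}\}$, we have
$$1/a_k=(n+Bk^\alpha)/2\le k+k_0.$$
As $\beta<1$, it follows that $w_{k+1}\le(1+a_k)w_k$, and so $(1-a_k)w_{k+1}\le w_k$. By (4),
$$Y_k=w_ke_k+\sigma^2\sum_{l\ge k}w_{l+1}\mu_l^2$$
is a nonnegative supermartingale; the series converges because $\beta<2\alpha-1$. Therefore
$$\Pr\Big(\sup_kk^\beta e_k>t\Big)\le Y_1/t,\tag{5}$$
and letting $t\to\infty$ proves the rate.

For the uniform statement, (3) gives $e_1=O(n)$ and $\sigma^2\mu_1^2=O(n^2)$. Also $k_0=O(n)$, so $w_{l+1}=O(n^\beta l^\beta)$ and $Y_1=O(n^{2+\beta})$. Take $t=Mn^4$ in (5) and sum over $n$. The probability that the bound fails for some $k$ and $n$ is $O(M^{-1}\sum_nn^{\beta-2})=O(1/M)$, which tends to zero as $M\to\infty$. ∎

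## 5. Conclusions

The SON recovery theorem follows from two comparisons at the minimizer. Averaging accounts for the lower bound on $\lambda$, because the penalty saved inside a cluster covers the loss of fit. Translation accounts for the upper bounds, because the other $n-|V|$ points can displace the centroid of $V$ by at most $\lambda(n-|V|)$. The same two facts supply the noise bound in the analysis of the splitting algorithm.
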